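# Sparse Entropic Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct sparse simplicial complexes in which every link contracts relative entropy. In every dimension, the exponent in their number of faces is optimal for a range of parameters, and nearly optimal otherwise.

## 1 Introduction

The local-to-global principle for variances (Oppenheim, 2018; Alev and Lau, 2020) has two kinds of applications. It bounds mixing times on the large complexes that arise in sampling. It also applies to sparse complexes that can replace the complete one, such as those of Lubotzky et al. (2005), Kaufman and Oppenheim (2018), and Hopkins and Ray (2026).

Guo and Mousa (2020) and Chen et al. (2020) proved a corresponding principle for relative entropy. Entropy contraction has been established for log-concave and fractionally log-concave distributions and for spin systems (Cryan et al., 2021; Anari et al., 2021; Chen et al., 2020). All of these are applications of the first kind. Guo and Mousa remark that their hypothesis looks restrictive, and we ask how sparse a complex satisfying it can be. Tensor powers of a fixed partite complex give some examples, but they only inherit the parameters of that complex.

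Consider complexes with $n$ vertices of comparable weight, whose maximal faces (facets) have cardinality $d$. We obtain two answers.

The first concerns the local hypothesis. Suppose that in every link, passing from an edge to a random endpoint multiplies relative entropy by at most $(1+\varepsilon)/2$. For $\varepsilon>1/5$, the least possible number of facets is $n^{K+o(1)}$ with
$$K=\frac{1-(1-\varepsilon)^d}{\varepsilon}.$$
For smaller $\varepsilon$ this exponent is correct within a factor of two (Theorem 11). In particular, $n^{O(1/\varepsilon)}$ facets suffice in every dimension.

The second concerns the fraction $\kappa$ of relative entropy removed by one down step from the top level. With $n^K$ facets, $\kappa$ is asymptotically at most $\frac{K-1}{d(d-1)}$. We attain this up to a factor $1+d^{1/(K-1)}\log d$ (Corollary 9). Thus the rate $d^{-c}$ is possible with $K$ independent of $d$ if $c>2$, and impossible if $c<2$. For every $\delta>0$ we get complexes with $n^{1+\delta}$ facets whose down-up walk mixes in $O(d^{2+1/\delta}\log\log n)$ steps.

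Both constructions come from one result, Theorem 6. A random restriction of a suitable model keeps its local entropy contraction as long as the number of sampled vertices respects the inequality behind our lower bound. Using random restrictions to build high-dimensional expanders is an idea of Liu et al. (2022), who treated eigenvalues in dimension two (see Section 5.3 for a comparison).

Our complexes are unweighted, but they are not explicit. Throughout, $d$ is fixed and $n$ is large.

## 2 Preliminaries

We follow the notation of Guo and Mousa (2020). Logarithms are natural.

### 2.1 Simplicial complexes

Let $\mathcal C$ be a pure complex whose facets have cardinality $d\ge2$, and let $\mathcal C(k)$ be its faces of cardinality $k$. A distribution $\pi_d$ on $\mathcal C(d)$ induces $\pi_k$ on $\mathcal C(k)$ by taking a uniform $k$-subset. The corresponding distributions in the link of $S$ are denoted by $\pi_{S,k}$.

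The complex is *unweighted* if $\pi_d$ is uniform. It is *balanced* if $\pi_1(v)\le2/n$ for every vertex $v$, where $n=|\mathcal C(1)|$. It is *$d$-partite* if its vertices are split into $d$ parts and each facet meets every part once.

### 2.2 Entropy contraction

For $f^{(k)}:\mathcal C(k)\to\mathbb R_{\ge0}$, let $f^{(k-1)}=P^\uparrow_{k-1}f^{(k)}$ be its conditional expectation one level below. Write $\mathrm{Ent}_\pi(f)=\mathbb E_\pi f\log f-\mathbb E_\pi f\log\mathbb E_\pi f$. Let $\kappa(\mathcal C)$ be the largest $\kappa\le1$ such that, for all $f^{(d)}$,
$$\mathrm{Ent}_{\pi_{d-1}}(f^{(d-1)})\le(1-\kappa)\,\mathrm{Ent}_{\pi_d}(f^{(d)}).$$
By Pinsker's inequality, the down-up walk of an unweighted complex mixes in $O(\kappa^{-1}\log\log|\mathcal C(d)|)$ steps.

We call $\mathcal C$ an *$(a_0,\dots,a_{d-2})$-local-entropic expander* if, for all $k\le d-2$, $S\in\mathcal C(k)$ and $f_S^{(2)}\ge0$,
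$$\mathrm{Ent}_{\pi_{S,1}}(f_S^{(1)})\le\frac{1+a_k}{2}\,\mathrm{Ent}_{\pi_{S,2}}(f_S^{(2)}).$$
We always take $0<a_k<1$.

**Theorem 1** (Guo and Mousa, 2020; Chen et al., 2020). *Such a complex satisfies $\kappa(\mathcal C)\ge1/x_{d-2}$, where $x_{-1}=1$ and $x_k=\frac{1+a_k}{1-a_k}x_{k-1}+1$.*

### 2.3 Hypercontractive pairs

A pair of random variables $(X,Y)$ is *$(a,\Lambda)$-bounded* if
$$\mathbb E f(X)g(Y)\le\Lambda\,\|f(X)\|_{1+a}\|g(Y)\|_{1+a}\qquad\text{for all }f,g\ge0.$$
It is *$a$-hypercontractive* if this holds with $\Lambda=1$. Both properties persist when $a$ increases. We use three elementary facts.

- **(P1)** A product of independent $a$-hypercontractive pairs is $a$-hypercontractive.
- **(P2)** Let $U$ and $V$ be independent. Suppose that $(X,Y)$ is $(a,\Lambda)$-bounded given $(U,V,W)$, that the conditional law of $X$ depends only on $U$, and that the conditional law of $Y$ depends only on $V$. Then $(X,Y)$ is $(a,\Lambda)$-bounded.
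- **(P3)** Let $(X,Y)$ be $a$-hypercontractive and $\Lambda\ge1$. Suppose that the law of $(X',Y')$ is at most $\Lambda$ times that of $(X,Y)$. Suppose also that, on the supports of $X'$ and $Y'$, the laws of $X$ and $Y$ are at most $\Lambda$ times those of $X'$ and $Y'$. Then $(X',Y')$ is $(a,\Lambda^3)$-bounded.

The first is the usual tensorization, the second is Jensen's inequality, and the third is immediate.

The next lemma is a form of the duality between hypercontractivity and entropy inequalities (Ahlswede and Gács, 1976; Carlen and Cordero-Erausquin, 2009).

**Lemma 2.** *Let $\mathcal C$ be $d$-partite. Suppose that for every $k\le d-2$, every $S\in\mathcal C(k)$ and any two parts missed by $S$, the vertices in those parts of a random facet containing $S$ form an $a_k$-hypercontractive pair. Then $\mathcal C$ is an $(a_0,\dots,a_{d-2})$-local-entropic expander.*

*Proof.* Put $p=1+a_k$. For $g\ge0$ on the vertices of the link, let $g_i$ be its restriction to part $i$. Then
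$$\mathbb E_{\{u,v\}\sim\pi_{S,2}}\,g(u)g(v)\le\operatorname{avg}_{i\ne j}\|g_i\|_p\|g_j\|_p\le\big(\operatorname{avg}_i\|g_i\|_p\big)^2\le\|g\|_p^2 .$$
Let $f_S^{(2)}$ have mean one and take $g=(f_S^{(1)})^{1/p}$, so that $\|g\|_p=1$. The variational formula for entropy gives
$$\mathrm{Ent}(f_S^{(2)})\ge\mathbb E\big[f_S^{(2)}\log(g(u)g(v))\big]-\log\mathbb E\,g(u)g(v)\ge\tfrac2p\,\mathrm{Ent}(f_S^{(1)}).\qquad\square$$

Sampling will only give $\Lambda$ close to one, so we need to remove this defect uniformly in the underlying space. For related passages from hyperboundedness to a spectral gap, see Wang (2004) and Miclo (2015).

**Lemma 3.** *For $0<a<b<1$ there is $\delta>0$ such that every $(a,1+\delta)$-bounded pair is $b$-hypercontractive.*

*Proof.* Put $p=1+a$ and $P=1+b$, and fix $a<\lambda<\lambda'<b$. Implicit constants depend only on these numbers. Write $\mathrm{Cov}(u,v)$ for the covariance of $u(X)$ and $v(Y)$. For $\delta\le1$,
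$$|\mathrm{Cov}(u,v)|\le3\|u\|_p\|v\|_p.\tag{1}$$

We first show that $\mathrm{Cov}(u,v)\le\lambda\|u\|_2\|v\|_2$ when $\delta$ is small. Let $\|u\|_2=\|v\|_2=1$. Since $\|u\mathbf 1_{|u|>M}\|_p\le M^{1-2/p}$, discarding the values of modulus above $M$ changes the covariance by $O(M^{1-2/p})$. Centre the truncated functions, and apply the hypothesis to $1+tu$ and $1+tv$ with $t\le1/(4M)$. Taylor expansion bounds their covariance by $a+O(Mt+\delta/t^2)$. The claim follows by choosing $M$, then $t$, then $\delta$.

Now let $f=1+u$ and $g=1+v$ be nonnegative with mean one. Put $\psi(x)=(1+x)^P-1-Px$ and $\xi=\mathbb E\psi(u)+\mathbb E\psi(v)$. Then
$$\|f\|_P\|g\|_P\ge(1+\xi)^{1/P}.$$
There are $t_0,c>0$ such that $\psi(x)\ge P\lambda'x^2/2$ for $|x|\le t_0$, and $\psi(x)\ge c|x|^P$ for all other $x\ge-1$. Split $u=u_1+u_2$ and $v=v_1+v_2$ according to these two ranges. Then
$$\|u_1\|_2^2+\|v_1\|_2^2\le\frac{2\xi}{P\lambda'},\qquad\|u_2\|_P,\ \|v_2\|_P=O(\xi^{1/P}).$$
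Use the claim for $(u_1,v_1)$ and (1) for the other three terms. This gives
$$\mathbb Efg\le1+\frac{\lambda}{\lambda'}\cdot\frac\xi P+O\big(\xi^{1/2+1/P}+\xi^{2/P}\big).$$
As $P<2$, the right side is at most $(1+\xi)^{1/P}$ whenever $\xi\le\xi_0$, for a constant $\xi_0>0$.

Finally suppose $\xi>\xi_0$. Hölder's inequality gives $\|f\|_p\le\|f\|_P^\vartheta$ for a constant $\vartheta<1$, and likewise for $g$. Hence
$$\mathbb Efg\le(1+\delta)(\|f\|_P\|g\|_P)^\vartheta\le\|f\|_P\|g\|_P,$$
provided $1+\delta\le(1+\xi_0)^{(1-\vartheta)/P}$. $\square$

## 3 Lower bounds

Both lower bounds come from testing the contraction on the facets that contain one given vertex.

**Theorem 4.** *There is $c_d>0$ such that every balanced complex, weighted or not, satisfies*
$$|\mathcal C(d)|\ge c_d\,n^{1+d(d-1)\kappa(\mathcal C)}.$$
*If it is an $(a_0,\dots,a_{d-2})$-local-entropic expander, then also*
$$|\mathcal C(d)|\ge c_d\,n^{\sum_{k=0}^{d-1}\prod_{i<k}(1-a_i)}.$$

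*Proof.* List a facet $F\sim\pi_d$ in random order as $X_1,\dots,X_d$. Let $e_k=H(X_{k+1}\mid X_1,\dots,X_k)$ be the conditional Shannon entropies. They are nonincreasing by exchangeability, and
$$e_0\ge\log(n/2),\qquad\sum_{k<d}e_k\le\log\big(d!\,|\mathcal C(d)|\big).\tag{2}$$

Let $F'=F\setminus\{X_d\}$, and let $U$ be a uniform element of $F$, chosen independently of the order. Apply the definition of $\kappa$ to the density of $F$ given $U=v$, and average over $v$. This gives $I(U;F')\le(1-\kappa)I(U;F)$.

We have $H(U\mid F)=\log d$. Given $F'$, the vertex $U$ equals each element of $F'$ with probability $1/d$, and otherwise equals $X_d$. So $H(U\mid F')=\log d+e_{d-1}/d$. Therefore
$$e_{d-1}\ge d\kappa\,(e_0-\log d).\tag{3}$$
The first bound follows from (2) and $e_k\ge e_{d-1}$.

For the second, apply (3) with $d=2$ to the graph of each link of a face of cardinality $k$, where $\kappa\ge(1-a_k)/2$. Averaging over the face gives
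$$e_{k+1}\ge(1-a_k)(e_k-\log2).\tag{4}$$
Iterate this inequality and use (2). $\square$

In particular, $\kappa\to0$ along every balanced family with $n^{1+o(1)}$ facets, however good its spectral expansion is.

## 4 Random restrictions

We now show that, for suitable models, (4) is the only obstruction to sparsifying by random restriction.

Let $1=h_0\ge h_1\ge\dots\ge h_{d-1}>0$ and $H_k=\sum_{i<k}h_i$. We call $(a,h)$ *realisable* if, for every $\gamma>0$ and all large $N$, there is an exchangeable sequence $X_1,\dots,X_d$ in a standard Borel space with the following properties. Here $\mu$ is the law of $X_1$.

- **(R1)** The law of $(X_1,\dots,X_k)$ has a density $\rho_k$ with respect to $\mu^{\otimes k}$, whose nonzero values lie between $N^{k-H_k-\gamma}$ and $N^{k-H_k+\gamma}$.
- **(R2)** For $k\le d-2$, given almost any value of $(X_1,\dots,X_k)$, the pair $(X_{k+1},X_{k+2})$ is $(a_k+\gamma,1+\gamma)$-bounded.

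The analytic input is a sampling lemma for operator norms, of the kind studied by Guédon and Rudelson (2007). We prove the version we need. The proof combines Maurey's empirical method (Pisier, 1981) with a compression argument similar to those used for linear classifiers (Zhang, 2002).

**Lemma 5.** *Fix $r\ge2$, $q_0>q\ge2$ and $c,\delta\in(0,1)$. Let $E$ be a separable $L^r$ space, and let $\mathcal B$ be the unit ball of its dual. Let $(w_i,y_i)$, $i\le N$, be i.i.d. in $\mathbb R_{\ge0}\times E$. Suppose that*
$$w_i\le1/L,\qquad\sum_i\mathbb Ew_i\le1,\qquad\|y_i\|\le R,\qquad1\le R^q\le LN^{-c},\qquad L\le N,$$
*and that, for some $\Lambda\in[1,2]$,*
$$\sum_i\mathbb E\,w_i|\langle y_i,g\rangle|^{q_0}\le\Lambda^{q_0}\qquad\text{for all }g\in\mathcal B.$$
*If $N$ is large in terms of the fixed parameters, then with probability at least $1-\exp(-N^{c/3})$,*
$$\sum_iw_i|\langle y_i,g\rangle|^q\le(\Lambda+\delta)^q\qquad\text{for all }g\in\mathcal B.$$

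*Proof.* Let $Jz\in\mathcal B$ be the norming functional of $z\in E$, with $J0=0$. We use the standard smoothness inequality of $L^r$,
$$\|z+y\|^2\le\|z\|^2+2\|z\|\langle y,Jz\rangle+(r-1)\|y\|^2.\tag{5}$$

Let $\mathcal G_\ell$ consist of the at most $(2N)^\ell$ functionals $J(\pm y_{i_1}\pm\dots\pm y_{i_\ell})$. For $\phi:\mathbb R\to[0,1]$ and deterministic $g$, put $m_\phi(g)=\sum_i\mathbb Ew_i\phi(\langle y_i,g\rangle)$. Fix a small $\delta'>0$.

Condition on the samples that define a member of $\mathcal G_\ell$. They have total weight at most $\ell/L$. Apply Bernstein's inequality to the other samples, and take a union bound. With probability at least $1-\exp(-N^{c/2})$,
$$\sum_iw_i\phi(\langle y_i,g\rangle)\le(1+\delta')m_\phi(g)+O\!\left(\frac{\ell\log N+N^{c/2}}{L}\right)\qquad\text{for all }g\in\mathcal G_\ell.\tag{6}$$
We will use (6) for $O(\log N)$ choices of $(\phi,\ell)$.

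*Large values.* Let $t\in[1,R]$ be a power of two, and put $\ell=\lceil4(r-1)R^2/t^2\rceil$. Take any $g\in\mathcal B$ for which $A=\{i:\langle y_i,g\rangle\ge t\}$ is nonempty. Among all sums of $\ell$ vectors indexed by $A$, with repetitions allowed, let $z$ have the least norm. Then $\|z\|\ge\langle z,g\rangle\ge\ell t$.

Replacing a summand $y_j$ by $y_i$ with $i\in A$ cannot decrease the norm. So (5) gives
$$0\le2\|z\|\langle y_i-y_j,Jz\rangle+4(r-1)R^2.$$
Averaging over the summands,
$$\langle y_i,Jz\rangle\ge\frac{\|z\|}{\ell}-\frac{2(r-1)R^2}{\|z\|}\ge\frac t2\qquad\text{for all }i\in A.$$
Since $Jz\in\mathcal G_\ell$, (6) and Markov's inequality yield
$$t^q\sum_{i\in A}w_i=O\!\left(t^{q-q_0}+\frac{R^2t^{q-2}\log N+t^qN^{c/2}}{L}\right)=O\big(t^{q-q_0}+N^{-c/2}\big).$$
Apply this to $\pm g$ and sum over $t$. For any fixed power of two $T$, uniformly in $g\in\mathcal B$,
$$\sum_iw_i|\langle y_i,g\rangle|^q\,\mathbf 1_{|\langle y_i,g\rangle|\ge T}=O(T^{q-q_0})+o(1).\tag{7}$$

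*Bounded values.* Now let $\ell=\lceil256(r-1)R^2/\delta^2\rceil$ and $\phi(x)=\min(|x|/T,1)^q$. Hölder's inequality gives $T^qm_\phi(g)\le\Lambda^q$. Choose $\delta'$ small and $T$ large. Then (6) and (7) give
$$\sum_iw_i|\langle y_i,g\rangle|^q\le(\Lambda+\delta/2)^q\qquad\text{for all }g\in\mathcal G_\ell.\tag{8}$$
Taking $\phi=1$ in (6) also gives $\sum_iw_i\le2$.

*All functionals.* By duality, it suffices to bound the norm of $z=\sum_iw_if_iy_i$ when $\sum_iw_i|f_i|^{q/(q-1)}\le1$. We may assume $z\neq0$. Put $\sigma=\sum_iw_i|f_i|\le2$.

The vector $z/\sigma$ is the mean of a distribution on the vectors $\pm y_i$. By (5), the average $z'$ of $\ell$ independent draws from it satisfies $\mathbb E\|z'-z/\sigma\|^2\le4(r-1)R^2/\ell$. So some such average has $\|\sigma z'-z\|\le\delta/4$. Since $Jz'\in\mathcal G_\ell$, (8) and Hölder's inequality give
$$\|z\|\le\langle z,Jz'\rangle+\delta/2\le\Lambda+\delta.\qquad\square$$

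We can now prove the main result of this section.

**Theorem 6.** *Let $(a,h)$ be realisable, and suppose that*
$$h_{k+1}\ge(1-a_k)h_k\qquad\text{for }0\le k\le d-2.\tag{9}$$
*Let $0<\eta<1-\max_ka_k$. For all large $N$, there is an unweighted, balanced, $d$-partite $(a_0+\eta,\dots,a_{d-2}+\eta)$-local-entropic expander with $dN$ vertices and at most $N^{H_d}$ facets.*

*Proof.* By Lemma 3, choose $\delta<1/5$ so that, for each $k$, every $(a_k+\eta/2,1+5\delta)$-bounded pair is $(a_k+\eta)$-hypercontractive. Let $\gamma\le\min(\delta,\eta/4)$ be sufficiently small.

*The complex.* Take parts $V_1,\dots,V_d$ of size $N$, and give each vertex $v$ an independent label $x_v\sim\mu$. For a set $S$ meeting each part at most once, write $\rho(S)=\rho_{|S|}(x_S)$. Put $\rho^*=N^{d-H_d+\gamma}$. Make each transversal $F$ a facet independently with probability $\rho(F)/\rho^*$.

*Degrees.* Define
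$$W(S)=\rho^*N^{|S|-d}\cdot\#\{\text{facets containing }S\}.$$
We claim that with high probability, uniformly over $|S|\le d-1$,
$$W(S)=(1+o(1))\rho(S).\tag{10}$$
If $\rho(S)=0$, then almost surely no facet contains $S$. Otherwise, condition on $x_S$.

For $|S|=d-1$, the number of facets containing $S$ is binomial with mean $N\rho(S)/\rho^*\ge N^{h_{d-1}-2\gamma}$. For $|S|=k\le d-2$ and a part $V_i$ missed by $S$, consider
$$w_v=\frac{\rho(S\cup v)}{N\rho(S)},\qquad v\in V_i.$$
These are independent, have total mean one, and are at most $1/L$, where $L=N^{h_k-2\gamma}$. Chernoff bounds, a union bound and downward induction on $|S|$ give (10).

Taking $|S|\le1$ in (10) shows that every vertex lies in a facet, that the complex is balanced, and that it has $(1+o(1))N^{H_d-\gamma}$ facets.

*Links.* Fix $S$ with $|S|=k\le d-2$, and two parts $V_i,V_j$ missed by $S$. Condition on $x_S$, and assume $\rho(S)>0$. In the model, given $(X_1,\dots,X_k)=x_S$, let $\nu$ be the law of $X_{k+1}$. Let $Q$ be the density of $(X_{k+1},X_{k+2})$ with respect to $\nu\otimes\nu$, taken to be zero wherever the density of $\nu$ vanishes in either argument. By (R1), the nonzero values of $Q$ lie in
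$$[MN^{-8\gamma},\,M],\qquad M=N^{h_k-h_{k+1}+4\gamma}.$$

For $u\in V_i$ and $v\in V_j$, put $\tilde Q_{uv}=Q(x_u,x_v)$ if $k<d-2$. If $k=d-2$, let $F=S\cup\{u,v\}$, and put $\tilde Q_{uv}=Q(x_u,x_v)\rho^*/\rho(F)$ when $F$ is a facet and $\tilde Q_{uv}=0$ otherwise. In both cases, given the labels, the $\tilde Q_{uv}$ are independent, have means $Q(x_u,x_v)$, and are at most $MN^{2\gamma}$.

Under (10), the pair in Lemma 2 has joint law $(1+o(1))w_uw_v\tilde Q_{uv}$, and marginals $(1+o(1))w_u$ and $(1+o(1))w_v$.

Put $p_0=1+a_k+\eta/4$ and $p=1+a_k+\eta/2$, and let $q_0>q>2$ be their conjugate exponents. Then $q/p_0<1/a_k$. By (9), $(h_k-h_{k+1})q/p_0<h_k$. So, for small $\gamma$, there is a constant $c>0$ such that
$$R:=M^{1/p_0}N^{10\gamma}\quad\text{satisfies}\quad R^q\le LN^{-c}.\tag{11}$$

*Sampling $V_i$.* Let $y_u=Q(x_u,\cdot)\in L^{q_0}(\nu)$. This function has integral at most one and is bounded by $M$, so $\|y_u\|\le M^{1/p_0}\le R$. By (R2), Lemma 5 applies with $\Lambda=1+\gamma$. In dual form, its conclusion says that whenever $\sum_uw_u|f_u|^p\le1$,
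$$\Phi(x):=\sum_{u\in V_i}w_uf_uQ(x_u,x)\quad\text{satisfies}\quad\|\Phi\|_{L^{q_0}(\nu)}\le1+2\delta.\tag{12}$$

*Sampling $V_j$.* Condition on labels of $V_i$ for which (12) holds. For $v\in V_j$, let $y_v=(\tilde Q_{uv})_u\in L^q(V_i,w)$, except that $y_v=0$ if $\sum_uw_u\tilde Q_{uv}>2$. The pairs $(w_v,y_v)$ are i.i.d., and $\|y_v\|^q\le2(MN^{2\gamma})^{q-1}\le R^q$.

It is enough to check the moment condition for $f\ge0$ in the unit ball of $L^p(V_i,w)$. Given $x_v=x$, the sum $Z=\sum_uw_uf_u\tilde Q_{uv}$ has mean $\Phi(x)$. Its terms are independent, nonnegative, and at most
$$D(x)=MN^{2\gamma}\max_uw_uf_u\mathbf 1_{Q(x_u,x)>0}.$$
Expanding one factor of $Z$ gives
$$\mathbb EZ^{q_0}\le\Phi\,\mathbb E(Z+D)^{q_0-1}\le\Phi\,(\|Z\|_{q_0}+D)^{q_0-1}.$$
By Bernoulli's inequality, $\|Z\|_{q_0}\le\Phi(x)+q_0D(x)$.

Now $\nu\{x:Q(x_u,x)>0\}\le N^{8\gamma}/M$ and $w_uf_u\le L^{-1/q}(w_uf_u^p)^{1/p}$. Bounding the maximum in $D^{q_0}$ by a sum, and using (11),
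$$\|D\|_{L^{q_0}(\nu)}\le RL^{-1/q}=o(1).$$
Together with (12), this verifies the moment condition with $\Lambda=1+3\delta$. Lemma 5 then gives $\sum_vw_v|\langle y_v,f\rangle|^q\le(1+4\delta)^q$ for all $f$ in the unit ball.

Under (10), $\sum_uw_u\tilde Q_{uv}=1+o(1)$ whenever $w_v>0$, so none of these $y_v$ was replaced by zero. Hence the pair is $(a_k+\eta/2,1+5\delta)$-bounded, and therefore $(a_k+\eta)$-hypercontractive.

Each use of Lemma 5 fails with probability $\exp(-N^{\Omega(1)})$, and there are $N^{O(d)}$ choices of $(S,i,j)$. Lemma 2 completes the proof. $\square$

## 5 Sparse complexes

It remains to find realisable models. Simply conditioning a product distribution on its typical set would give (R1), but could damage the links near the boundary of that set. Instead, we choose the statistics of the sequence independently and uniformly from short intervals. Their independence then survives in every link.

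### 5.1 Points on a sphere

**Lemma 7.** *For every $s>0$, the following pair is realisable and satisfies (9):*
$$a_k=\frac{s}{1+(k+1)s},\qquad h_k=\frac{-\log(1-a_k)}{\log(1+s)}.$$
*Here the formula for $a_k$ is also used at $k=d-1$ to define $h_{d-1}$. Moreover, $H_k=\log(1+ks)/\log(1+s)$.*

*Proof.* The formula for $H_k$ follows by telescoping. Since $1-a_{k+1}=1/(1+a_k)$, condition (9) reads $-\log(1-a_k^2)\le-a_k\log(1-a_k)$. This holds term by term in the power series.

Let $m=\lceil2\log N/\log(1+s)\rceil$, and let $\beta>0$ be small. Choose a Gram matrix with unit diagonal whose entries above the diagonal are independent and uniform on $[a_0-\beta,a_0+\beta]$. It is positive definite for small $\beta$. Let $X_1,\dots,X_d\in S^{m-1}$ be a uniformly rotated tuple with this Gram matrix.

*Property (R1).* The Gram matrix $G$ of $k$ independent uniform unit vectors has density proportional to $(\det G)^{(m-k-1)/2}$. The normalising constant is $e^{o(m)}$, because the maximum of $\det G$ is one. On our support,
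$$\det G=(1+O(\beta))\frac{1+ks}{(1+s)^k}.$$
So the nonzero values of $\rho_k$ are $N^{k-H_k+O(\beta)+o(1)}$.

*Property (R2).* Fix $X_1,\dots,X_k$. Let $U$ and $V$ be the vectors of their inner products with $X_{k+1}$ and $X_{k+2}$. These are independent, so by (P2) we may condition on them too.

What remains is the pair $(\omega,\omega')$ of directions of $X_{k+1}$ and $X_{k+2}$ in the orthogonal complement of the fixed vectors, which has dimension $\ell=m-k$. This pair is rotation invariant. Its inner product is an affine function of $\langle X_{k+1},X_{k+2}\rangle$ with slope at least one, and at $\beta=0$ it equals $a_0/(1+ka_0)=a_k$. Thus $\langle\omega,\omega'\rangle$ is uniform on an interval $I$ of length at least $2\beta$, lying within $O(\beta)$ of $a_k$.

We compare it with the directions of two $b$-correlated standard Gaussian vectors in $\mathbb R^\ell$. Those form a $b$-hypercontractive pair by Nelson (1973). Integrating out the radii shows that their inner product has a density of the form
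$$\varphi(t\mid b)=(1-b^2)^{\ell/2}(1-t^2)^{(\ell-3)/2}\,\Psi_\ell(bt)$$
for some function $\Psi_\ell$. Consequently,
$$\varphi(t\mid b)=\varphi(b\mid t)\left(\frac{1-b^2}{1-t^2}\right)^{3/2}.$$

Let $I^+$ be the $\beta^2$-neighbourhood of $I$. By the law of large numbers, $\varphi(\cdot\mid t)$ concentrates at $t$. So $\int_{I^+}\varphi(t\mid b)\,db\to1$ as $\ell\to\infty$, uniformly in $t\in I$ and in the conditioning.

Since $|I^+|\le(1+\beta)|I|$, the law of $(\omega,\omega')$ is at most $1+2\beta$ times the average of the Gaussian laws over $b\in I^+$. All these laws have the same uniform marginals. Hence the pair is $(a_k+O(\beta),1+2\beta)$-bounded. Taking $\beta$ small in terms of $\gamma$ finishes the proof. $\square$

**Theorem 8.** *Let $d\ge2$ and $s>0$, and let $\eta>0$ be small. For every large $n$ divisible by $d$, there is an unweighted balanced complex with $n$ vertices and at most $n^{\log(1+ds)/\log(1+s)}$ facets, which is a local-entropic expander with profile $\frac{s}{1+(k+1)s}+\eta$ and satisfies*
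$$\kappa(\mathcal C)\ge\frac{1-\eta}{d\,(1+(d-1)s)}.$$

*Proof.* For the profile of Lemma 7, $\frac{1+a_k}{1-a_k}=\frac{1+(k+2)s}{1+ks}$. The recursion in Theorem 1 is then solved by $x_k=(k+2)(1+(k+1)s)$. The recursion is continuous in the profile, so it suffices to apply Theorem 6 with a small enough error. $\square$

For this profile, Theorem 4 requires the exponent $\sum_{k<d}1/(1+ks)$. Ours exceeds it by a factor of at most $s/\log(1+s)$, which tends to one as $s\to0$.

Let $\kappa^*(d,K)$ be the supremum of those $\kappa$ for which there are arbitrarily large balanced complexes with at most $n^K$ facets and $\kappa(\mathcal C)\ge\kappa$.

**Corollary 9.** *For $1<K\le d$,*
$$\frac{1}{1+d^{1/(K-1)}\log d}\cdot\frac{K-1}{d(d-1)}\ \le\ \kappa^*(d,K)\ \le\ \frac{K-1}{d(d-1)}.$$
*Moreover, for every $\delta>0$ there are arbitrarily large unweighted balanced complexes with at most $n^{1+\delta}$ facets and $\kappa(\mathcal C)\ge d^{-2-1/\delta}$.*

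*Proof.* The upper bound is Theorem 4. For the lower bound, take $1+s=d^{1/(K-1)}$ in Theorem 8. The exponent is at most $K$, because $1+ds\le d(1+s)$. From $e^x-1\le xe^x$ we get $s\le d^{1/(K-1)}\log d/(K-1)$, so
$$1+(d-1)s\le\frac{d-1}{K-1}\big(1+d^{1/(K-1)}\log d\big).$$
For the last statement, take $1+s=d^{1/\delta}$ and use $1+(d-1)s<d(1+s)$. $\square$

### 5.2 Random codes

A constant profile calls for $h_k$ that decay geometrically. We obtain them from repeated noisy observations of one bit.

**Lemma 10.** *Let $\theta$ be a random bit, and let $Y_1,\dots,Y_d$ be i.i.d. given $\theta$, with values in a finite alphabet $\Sigma$. Put $I_k=I(Y_{k+1};\theta\mid Y_1,\dots,Y_k)$, and assume $I_{d-1}>0$. Suppose that*

1. *for some symbol $\bot\in\Sigma$, the support of $(Y_1,\dots,Y_d)$ is closed under replacing entries by $\bot$;*
2. *given any possible value of $(Y_1,\dots,Y_k)$, the pair $(Y_{k+1},Y_{k+2})$ is $a_k$-hypercontractive.*

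*Then $(a,h)$ is realisable with $h_k=I_k/I_0$.*

*Proof.* Since $I_k=H(Y_{k+1}\mid Y_1,\dots,Y_k)-H(Y_1\mid\theta)$, the $h_k$ are nonincreasing. Let $m=\lceil\log N/I_0\rceil$, and let $\beta>0$ be small.

Write $y\preceq y'$ if $y$ is obtained from $y'$ by replacing entries by $\bot$. Consider $d\times m$ matrices whose columns lie in the support of $Y=(Y_1,\dots,Y_d)$. For $y\neq(\bot,\dots,\bot)$ in that support, let $n_y$ count the columns $y'\succeq y$. The numbers $n_y$ and the multiplicities of the columns other than $(\bot,\dots,\bot)$ are related by a unitriangular integer matrix.

Choose the $n_y$ independently, each uniform among the integers within $\beta m$ of $m\Pr(Y\succeq y)$. The resulting multiplicities are $m(\Pr(Y=y)+O(\beta))$, and hence positive. Choose a uniform matrix with these multiplicities, and let $X_1,\dots,X_d\in\Sigma^m$ be its rows. They are exchangeable, and the first $k$ rows arise in the same way from $(Y_1,\dots,Y_k)$.

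*Property (R1).* By Stirling's formula, every possible value of the first $k$ rows has probability $\exp(-mH(Y_1,\dots,Y_k)+O(\beta m))$. Now use
$$kH(Y_1)-H(Y_1,\dots,Y_k)=I_0(k-H_k).$$

*Property (R2).* Fix the first $k$ rows. They split the columns into classes $c$, of sizes $m_c=\Theta(m)$. The counts $n_y$ for the first $k+2$ rows that are not yet determined form three independent vectors $A,B,C$. They involve, respectively, the first new row only, the second new row only, and both. Each is uniform on the integer points of a box.

The triple $(A,B,C)$ determines the empirical law $\zeta_c$ of the two new entries in each class $c$. This map is affine, so it extends to real triples. The first marginal of $\zeta_c$ depends only on $A$, and the second only on $B$.

Define a comparison law as follows. Enlarge the boxes by the factor $1+\beta$ about their centres, and draw a uniform real triple from them. Then fill in the columns independently, using $\zeta_c$ in class $c$.

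Each $\zeta_c$ is within a factor $1+O(\beta)$ of the law of $(Y_{k+1},Y_{k+2})$ given $c$. By (P3) and Lemma 3, it is $(a_k+\gamma)$-hypercontractive when $\beta$ is small. By (P1) and (P2), so is the comparison law.

Both laws are uniform once the counts are given, so we only need to compare the probabilities of the counts. Suppose class $c$ has $j_c+1$ possible outcomes. Integrate the multinomial probability of given counts over all real triples that define probability vectors. The change of variables is unimodular, so the Dirichlet integral gives
$$\prod_c\frac{m_c^{j_c}\,m_c!}{(m_c+j_c)!}=1-o(1).$$
The normalised integrand is a product of Dirichlet densities, and it concentrates within $o(m)$ of the given counts. So for counts in the original boxes, the enlarged boxes carry $1-o(1)$ of the integral.

It follows that the true joint law is at most $1+O(\beta)$ times the comparison law. The same integral for $A$ alone is at most one. So the first comparison marginal is at most $1+O(\beta)$ times the true one on the true support, and likewise for the second. Now (P3) gives (R2). $\square$

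Let $K_d(\varepsilon)$ be the infimum of those $K$ for which there are arbitrarily large balanced $(\varepsilon,\dots,\varepsilon)$-local-entropic expanders with at most $n^K$ facets.

**Theorem 11.** *For all $d\ge2$ and $0<\varepsilon<1$,*
$$\frac{1-(1-\varepsilon)^d}{\varepsilon}\ \le\ K_d(\varepsilon)\ \le\ \min\left\{d,\ \frac{2\log2}{\varepsilon}\right\}.$$
*The first inequality is an equality for $\varepsilon>1/5$. All upper bounds hold with unweighted complexes.*

*Proof.* The lower bound is Theorem 4, and the complete $d$-partite complex gives $K_d\le d$. For the other bounds we apply Lemma 10 and Theorem 6 with a constant profile $a<\varepsilon$, and let $a\uparrow\varepsilon$.

Let $\theta\in\{\pm1\}$ be uniform. By the Cauchy–Schwarz inequality, condition 2 of Lemma 10 follows if, under every possible posterior of $\theta$,
$$\big\|\mathbb E[g(Y_1)\mid\theta]\big\|_2\le\|g(Y_1)\|_{1+a}.\tag{13}$$

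*Erasures, for $a\ge1/5$.* Let $Y_i=\theta$ with probability $a$, and $Y_i=\bot$ otherwise. Condition 1 holds. The posterior is either a point mass, for which (13) is trivial, or uniform.

For a uniform bit erased with probability $e$, Nair and Wang (2016) prove that $\mathbb Ef(\theta)g(Y_1)\le\|f\|_{\lambda_1}\|g\|_{\lambda_2}$ whenever $\lambda_1,\lambda_2>1$ satisfy
$$(\lambda_1-1)(\lambda_2-1)=1-e\qquad\text{and}\qquad e-\tfrac12\le\tfrac32(\lambda_2-1).$$
With $e=1-a$, $\lambda_1=2$ and $\lambda_2=1+a$, this gives (13) for $a\ge1/5$.

Here $I_k=a(1-a)^k\log2$. So (9) holds with equality, and $H_d=(1-(1-a)^d)/a$.

*Bit flips, for $a\le1/2$.* Let $Y_i\in\{\pm1\}$ with $\mathbb E[Y_i\mid\theta]=\sqrt a\,\theta$. The support is full, so condition 1 holds with either symbol as $\bot$. We use the inequality
$$\|g\|_p^2\ge(\mathbb Eg)^2+(p-1)\|g-\mathbb Eg\|_p^2,\qquad1<p\le2,$$
of Ricard and Xu (2016). If the posterior has mean $u$ and $g(y)=g_0+g_1y$, then
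$$\|\mathbb E[g\mid\theta]\|_2^2=(\mathbb Eg)^2+ag_1^2(1-u^2),\qquad\|g-\mathbb Eg\|_p\ge\|g-\mathbb Eg\|_1=|g_1|(1-au^2).$$
As $(1-au^2)^2\ge1-u^2$, we obtain (13).

This channel contracts mutual information by the factor $a$ for every input distribution (Ahlswede and Gács, 1976). Applying this to the chain $Y_{k+1}\to\theta\to Y_{k+2}$ gives
$$I_k-I_{k+1}=I(Y_{k+1};Y_{k+2}\mid Y_1,\dots,Y_k)\le aI_k,$$
which is (9). Finally, $\sum_kI_k\le H(\theta)=\log2$, and $I_0\ge a/2$ by Pinsker's inequality. Thus $H_d\le2\log2/a$. $\square$

Since $1-(1-\varepsilon)^d\ge1-e^{-\varepsilon d}$, the two bounds in Theorem 11 differ by a factor of at most $\frac83\log2<2$.

### 5.3 Comparison with Liu et al. (2022)

Liu et al. (2022) show that random geometric complexes with $d=3$ can have degree $n^\delta$ while all vertex links have second eigenvalue below $1/2$. They raise the extension to higher dimensions.

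Expanding entropy around constant functions shows that an entropic profile is also a spectral profile. So Theorem 8 gives such an extension, for a modified geometric model. In every dimension the degree is $O(n^\delta)$, and the link of each face of cardinality $k$ has second eigenvalue below $1/(k+1)$.

The two sampling problems have different thresholds. Their restriction theorem preserves eigenvalues down to polylogarithmic degree, whereas entropy contraction needs the polynomial degrees prescribed by (4). For the same reason, the bounded-degree complexes of Golowich (2021), whose spectral gap is of order $1/d^2$, have $\kappa\to0$.

Two gaps remain. We do not know $K_d(\varepsilon)$ exactly for small $\varepsilon$, and we do not know whether any of the loss $1+d^{1/(K-1)}\log d$ in Corollary 9 is necessary.
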